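# A Product-Formula Approach to the Diagram Expansion of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *A Space-Time Approach to Analyzing Stochastic Gradient Descent*, which expands SGD's expected test loss and generalization gap as sums over diagrams. Once each update has its own copy of the initial weight, the first-order chain rule writes each mixed derivative of the final loss as a product. Multiplying out that product lists the diagrams. For any fixed batch schedule, we prove that the expansion holds to every order when the losses are smooth and their derivatives have bounded moments along the trajectory. It converges absolutely at small learning rates when the losses are uniformly analytic near initialization. Two examples show that analyticity and pointwise moments alone suffice for neither conclusion.

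## 1. Introduction

This paper asks why SGD's loss is a sum over diagrams. Theorem 1 of Anonymous (n.d.), henceforth [ST], expresses the expected test loss as a series of rooted trees embedded in a grid of datapoints and times, each divided by its number of symmetries.

The shortest route to such formulas that we know is the recursive one from numerical analysis (Bornemann, 2001). It substitutes a series of trees into a Taylor series, regroups tuples of trees into larger trees, and derives a recursion for the coefficients. One must then match that recursion to a count of automorphisms. Our proof needs none of these steps. It computes the derivatives before mentioning any tree, and the trees then come from the distributive law.

### 1.1. Overview of the product approach

Call $(n,t)$ a *cell* if datapoint $n$ takes part in update $t$. Give every cell its own learning rate. A $d$th derivative at rate zero then involves a list of only $d$ cells, and we may switch off all the others.

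Let each entry $i$ of the list start from its own initial weight $z_i$. An earliest entry is influenced by nothing, and its only effect is to translate the initial weights of the later entries. Differentiating in its rate thus gives one term for each later entry. We delete it and repeat.

Write $\Delta_{ij}$ for the operator that differentiates in $z_i$ and in $z_j$ and contracts the two indices by the learning rate $\eta$.

**Theorem** (Equation (5), Informal). *Run $T$ steps of SGD with batch size $B$ on smooth losses $l_n$, and measure the loss $l_{n_0}$ at time $t_0=T$. The order-$\eta^d$ Taylor term of this measurement is*

$$\frac{1}{d!\,(-B)^d}\sum_{\text{cells }(n_1,t_1),\dots,(n_d,t_d)}\ \prod_{i=1}^d\Big(\sum_{j:\,t_j>t_i}\Delta_{ij}\Big)\prod_{j=0}^d l_{n_j}(z_j),$$

*evaluated with every $z_j$ equal to the initial weight.*

To multiply out the product is to let each entry choose a later entry as its parent. Each set of choices is a diagram.

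**Example 1.** Let $d=2$. If $t_1=t_2$, the product is $\Delta_{10}\Delta_{20}$, a fork. If $t_2<t_1$, it is $\Delta_{10}(\Delta_{20}+\Delta_{21})$, a fork plus a chain. For $B=1$ we get $T^2$ forks and $T(T-1)$ chains. On a noiseless landscape with gradient $G$ and Hessian $H$, the order-$\eta^2$ term is therefore $\tfrac12T(2T-1)\,\eta^2GHG$. For $l(\theta)=h\theta^2/2$, this agrees with the exact final loss $l(\theta_0)(1-\eta h)^{2T}$.

Appendix A contains the complete proof.

## 2. Background and Notation

### 2.1. Losses and updates

The datapoints $l_0,\dots,l_N$ are i.i.d. random smooth functions on $\mathbb R^m$ with mean $l$. The first $N$ form the train set, and $l_N$ is a test point. Fix an initial weight $\theta_0$ and batches $\mathcal B_0,\dots,\mathcal B_{T-1}\subseteq\{0,\dots,N-1\}$ of size $B$.

The *spacetime* is the set $S=\{(n,t):n\in\mathcal B_t\}$ of $BT$ cells. The cell $(n,t)$ has *row* $n$ and *time* $t$. The learning rate $\eta$ is a symmetric positive semidefinite matrix, and SGD's weights are

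$$\theta_t=\theta_0-\frac1B\sum_{(n,u)\in S,\ u<t}\eta\nabla l_n(\theta_u).\tag{1}$$

By independence, the expected test loss is $\mathbb E\,l(\theta_T)=\mathbb E\,l_N(\theta_T)$. The expected generalization gap is this quantity minus $\frac1N\sum_{n<N}\mathbb E\,l_n(\theta_T)$.

### 2.2. Regularity

Each of our two conclusions uses one of the following conditions.

**(M) Moments along the trajectory.** For all integers $k,q\ge0$, all $n\le N$ and all $t\le T$, the moment $\mathbb E\|\nabla^kl_n(\theta_t)\|^q$ stays bounded as $\eta\to0$.

**(A) Uniform analyticity.** There are constants $\rho,K>0$ such that, almost surely, $l_n$ extends holomorphically to the complex ball $\|\theta-\theta_0\|<\rho$, with $|l_n|\le K$ and $\|\nabla l_n\|\le K$ there.

The manuscript [ST] names analyticity and existence of moments as examples of its assumptions. It defers the full list to an appendix that is blank in the version at hand. Conditions (M) and (A) are our precise versions of those assumptions, and Section 4.1 shows why some uniformity is needed. Tanh networks with cross-entropy loss on bounded data satisfy both (Appendix B.1).

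### 2.3. Diagrams and their values

On functions of $z_0,\dots,z_d\in\mathbb R^m$, define the commuting operators

$$\Delta_{ij}=\sum_{\mu,\nu}\eta^{\mu\nu}\frac{\partial}{\partial z_i^\mu}\frac{\partial}{\partial z_j^\nu}.$$

The next two definitions restate those of [ST].

**Definition 1** (Diagrams). A *diagram* $D$ consists of a finite rooted tree and a partition of its nodes into *parts*. Number the nodes $0,\dots,d$, with root $0$, and let $\pi(i)$ be the parent of $i$. Draw one independent datapoint per part, and let $g_j$ be the one drawn for the part containing $j$. Then

$$\mathrm{value}(D)=\mathbb E\Big[\prod_{i=1}^d\Delta_{i\,\pi(i)}\prod_{j=0}^dg_j(z_j)\Big|_{z_0=\dots=z_d=\theta_0}\Big].\tag{2}$$

Thus a node of degree $k$ carries $k$ derivatives, and each edge contracts two indices by $\eta$. We write $D_{rp}$ for the diagram obtained by merging the root's part with the part $p$.

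**Definition 2** (Embeddings). Let the root of $D$ be alone in its part. An *embedding* $f$ assigns cells to the non-root nodes so that times strictly increase from child to parent, and so that two nodes share a row exactly when they share a part. The group $\mathrm{Aut}_f(D)$ consists of the automorphisms of the rooted tree that preserve $f$.

We count pairs $(D,f)$ up to isomorphism. Since $f$ determines the partition, such a pair is simply a rooted tree whose non-root nodes carry cells, with times increasing toward the root.

## 3. The Diagram Expansion for SGD

The following is Theorem 1 of [ST], in both its order-by-order and convergent forms.

**Theorem 1** (Test Loss as a Sum over Diagrams). *Fix any $N$, $T$, $B$ and batches. Consider the series*

$$\sum_{(D,f)}\frac{1}{|\mathrm{Aut}_f(D)|}\,\frac{\mathrm{value}(D)}{(-B)^{|\mathrm{edges}(D)|}}\tag{3}$$

*over diagrams $D$ whose root is alone in its part and their embeddings $f$.*

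*(a) Under (M), for every $d$, the terms with at most $d$ edges sum to the expected test loss up to an error $O(\|\eta\|^{d+1})$.*

*(b) Under (A), the series converges absolutely to the expected test loss whenever $T\|\eta\|<c$. Here $c>0$ depends only on $m$, $\rho$ and $K$.*

*Both statements hold for the expected generalization gap when $\mathrm{value}(D)$ is replaced by*

$$-\frac1N\sum_{p\in\mathrm{parts}(D)}\big(\mathrm{value}(D_{rp})-\mathrm{value}(D)\big).$$

Condition (A) is only a convenient test for convergence. Suppose that (M) holds and that the expected loss equals some power series for small $\eta$. Asymptotic coefficients are unique, so by part (a) that series is (3), summed by number of edges. Under (M), the exact equality therefore holds whenever a power series representation exists at all.

## 4. Insights from the Proof

### 4.1. Pointwise regularity is not enough

**Proposition 1** (Two Failures). *There are landscapes in which $l$ and every $l_n$ are real analytic, and every derivative has all moments at every fixed weight, yet:*

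*(i) the expected test loss is infinite for every $\eta>0$; or*

*(ii) (M) holds, but (3) diverges for every $\eta>0$.*

### 4.2. Schedules and momentum only reweight edges

**Corollary 1** (Weighted Updates). *Insert fixed real weights $\kappa_{tu}$ into the summands of (1), and read (M) along the resulting trajectory. Then Theorem 1 holds with an extra factor $\kappa_{tu}$ for each edge from time $u$ to time $t$, where the root has time $T$. The constant $c$ now also depends on $\max|\kappa_{tu}|$.*

A learning-rate schedule is the case in which $\kappa_{tu}$ depends only on $u$. Heavy-ball momentum $\beta$, started at rest, is the case $\kappa_{tu}=1+\beta+\dots+\beta^{t-u-1}$.

## 5. Related Work

Roberts (2018) expanded two steps of SGD to second order. The all-orders theorem and the language of spacetimes and embeddings are due to [ST], which refers to a Key Lemma but leaves its proof sections empty. Tenka (2020) develops the same theory. As we recall it, the proof there multiplies Taylor operators for successive updates into a Dyson series and then counts how its terms collect into diagrams. We have not rechecked that description, and we use no result from either work.

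Indexing derivatives by trees goes back to Cayley (1857), and Butcher (1963) expanded Runge–Kutta methods in this way. A run of SGD is one step of an explicit additive Runge–Kutta method. For fixed data, its formal expansion is therefore an instance of the colored-tree theory (Araújo et al., 1997). Traditional proofs use labeled trees and Faà di Bruno's formula (Hairer et al., 1993). Bornemann (2001) avoids both by recursion, and Butcher et al. (2024, Proposition 3) give a compact multi-index form of the recursive step. These are the simplest earlier arguments we know, and Table 1 compares them with ours.

| Task | Recursive proof | This proof |
|---|---|---|
| Expand the iterates | Substitute a tree series into every slot of a Taylor series | Differentiate one translation, and repeat |
| Produce the trees | Regroup tuples of subtrees into multisets | Multiply out a product |
| Find the weights | Derive a multinomial recursion, then match it to automorphism counts | Count numberings once |

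*Table 1.* **The algebraic steps of the two routes.** To reach Theorem 1, either route must also take expectations and control the remainder.

Our ingredients have precedents. Trading a parameter derivative for a derivative in the initial point is the idea of Laplace's proof of Lagrange's reversion theorem. Lemma 1 below can be read as a triangular case of Lagrange–Good inversion (Good, 1960; see Abdesselam, 2002, equations (36)–(37)), in which the determinant equals $1$. We prove that case directly. Reading a product of sums as a sum over trees is the acyclic case of the directed matrix-tree theorem (Tutte, 1948). Using one variable per vertex is customary for Feynman diagrams, and counting labelings to obtain symmetry factors is standard (Joyal, 1981). Our contribution is to combine these ideas into a direct proof of Theorem 1.

## 6. Conclusion

The product formula answers three questions about the expansion.

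**Why Trees?** Each derivative in a learning rate picks one later node. Time rules out cycles, so every set of picks is a tree.

**Why Symmetry Factors?** Taylor's formula divides by $d!$, while an embedded diagram has $d!/|\mathrm{Aut}_f(D)|$ distinct numbered versions.

**Why Does Merging the Root Measure Overfitting?** Test loss and train loss differ only in the root's row. That row matters only if another node occupies it.

### 6.1. Questions

Our estimates concern small $T\|\eta\|$ or fixed $T$. They do not address the separate re-summation result, Theorem 2 of [ST].

**Question 1.** *Near a nondegenerate minimum, does the product formula lead to remainder bounds that are uniform in $T$?*

## References

Abdesselam, A. Feynman diagrams in algebraic combinatorics. arXiv:math/0212121, 2002.

Anonymous. A space-time approach to analyzing stochastic gradient descent. Manuscript submitted to ICML, n.d.

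Araújo, A. L., Murua, A., and Sanz-Serna, J. M. Symplectic methods based on decompositions. *SIAM Journal on Numerical Analysis*, 1997.

Bornemann, F. Runge–Kutta methods, trees, and Mathematica. arXiv:math/0211049. Maple version in *Selçuk Journal of Applied Mathematics*, 2001.

Butcher, J. C. Coefficients for the study of Runge–Kutta integration processes. *Journal of the Australian Mathematical Society*, 1963.

Butcher, J. C., Mitsui, T., Miyatake, Y., and Sato, S. On the B-series composition theorem. arXiv:2409.08533, 2024.

Cayley, A. On the theory of the analytical forms called trees. *Philosophical Magazine*, 1857.

Good, I. J. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proceedings of the Cambridge Philosophical Society*, 1960.

Hairer, E., Nørsett, S. P., and Wanner, G. *Solving Ordinary Differential Equations I*, 2nd edition. Springer, 1993.

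Joyal, A. Une théorie combinatoire des séries formelles. *Advances in Mathematics*, 1981.

Roberts, D. SGD implicitly regularizes generalization error. *NeurIPS Workshop on Integration of Deep Learning Theories*, 2018.

Tenka, S. C. *A Perturbative Analysis of Stochastic Descent*. S.M. thesis, MIT, 2020.

Tutte, W. T. The dissection of equilateral triangles into equilateral triangles. *Proceedings of the Cambridge Philosophical Society*, 1948.

## Organization of Appendices

Appendix A proves Theorem 1. Appendix B checks examples of the assumptions and proves the claims of Section 4. The proof of Theorem 1 does not depend on Appendix B.

## A. How to Prove the Expansion

### A.1. The product formula

**Lemma 1** (One Factor per Node). *Let $g_0,\dots,g_d$ be smooth functions, and let $t_0,\dots,t_d$ be times with $t_i<t_0$ for all $i\ge1$. Given scalars $s_1,\dots,s_d$ and weights $z_0,\dots,z_d$, define, in order of increasing time,*

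$$y_j=z_j+\sum_{i:\,t_i<t_j}s_i\,\eta\nabla g_i(y_i).\tag{4}$$

*Then*

$$\partial_{s_1}\cdots\partial_{s_d}\,g_0(y_0)\Big|_{s=0}=\prod_{i=1}^d\Big(\sum_{j:\,t_j>t_i}\Delta_{ij}\Big)\prod_{j=0}^dg_j(z_j).$$

*Proof.* We induct on $d$. For $d=0$, both sides are $g_0(z_0)$. For $d\ge1$, renumber so that $t_d$ is minimal. Then $y_d=z_d$, and the other equations form the system without node $d$, with $z_j$ translated by $s_d\,\eta\nabla g_d(z_d)$ whenever $t_j>t_d$.

Let $\Psi$ denote $g_0(y_0)$ in the untranslated system without node $d$. It depends on neither $s_d$ nor $z_d$, so the chain rule gives

$$\partial_{s_d}\,g_0(y_0)\Big|_{s_d=0}=\sum_{j:\,t_j>t_d}\eta\nabla g_d(z_d)\cdot\nabla_{z_j}\Psi=\Big(\sum_{j:\,t_j>t_d}\Delta_{dj}\Big)\big(g_d(z_d)\,\Psi\big).$$

Apply $\partial_{s_1}\cdots\partial_{s_{d-1}}$ at $0$ and use the inductive hypothesis for $\Psi$. Because $t_d$ is minimal, the factors with $i<d$ in the claimed product have no term $j=d$. They are thus the factors of the smaller system, and they commute with multiplication by $g_d(z_d)$. ∎

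### A.2. Proof of Theorem 1: the coefficients

Fix the datapoints and a row $n_0\in\{0,\dots,N\}$ for the root, and set $t_0=T$. Let $F(\lambda)$ be the final loss $l_{n_0}(\theta_T)$ at learning rate $\lambda\eta$.

**Differentiate.** In (1), replace the coefficient $-1/B$ of each cell $c$ by a variable $x_c$, and call the resulting final loss $\Phi(x)$. Then $F(\lambda)=\Phi(-\lambda/B,\dots,-\lambda/B)$. Writing $e_c$ for the coordinate vectors of $\mathbb R^S$, we have

$$F^{(d)}(0)=\frac1{(-B)^d}\sum_{c_1,\dots,c_d\in S}\partial_{s_1}\cdots\partial_{s_d}\,\Phi(s_1e_{c_1}+\dots+s_de_{c_d})\Big|_{s=0}.$$

Write $c_i=(n_i,t_i)$, with repeated cells allowed. At $x=\sum_is_ie_{c_i}$, the weights $y_j=\theta_{t_j}$ satisfy (4) with $g_j=l_{n_j}$ and $z_j=\theta_0$. Lemma 1 gives

$$F^{(d)}(0)=\frac1{(-B)^d}\sum_{c_1,\dots,c_d\in S}\ \prod_{i=1}^d\Big(\sum_{j:\,t_j>t_i}\Delta_{ij}\Big)\prod_{j=0}^dl_{n_j}(z_j)\Big|_{z_0=\dots=z_d=\theta_0}.\tag{5}$$

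**Multiply out.** A term of (5) chooses, for each $i\ge1$, a cell $c_i$ and a strictly later parent $\pi(i)$. Following parents increases time and so always leads to $0$. The terms are therefore exactly the embedded diagrams $(D,f)$ with non-root nodes numbered $1,\dots,d$.

Each $(D,f)$ can be numbered in $d!$ ways. Two numberings give the same cells and parents exactly when they differ by an element of $\mathrm{Aut}_f(D)$. So $(D,f)$ occurs $d!/|\mathrm{Aut}_f(D)|$ times, and

$$\frac{F^{(d)}(0)}{d!}=\sum_{(D,f)\text{ with }d\text{ edges}}\frac{V_{n_0}(D,f)}{|\mathrm{Aut}_f(D)|\,(-B)^d},\tag{6}$$

where $V_{n_0}(D,f)$ is the expression inside the expectation in (2), with $g_j=l_{n_j}$.

**Average.** Distinct rows hold independent datapoints. Hence $\mathbb E\,V_{n_0}(D,f)$ equals $\mathrm{value}(D_{rp})$ if $f$ places a part $p$ in row $n_0$, and equals $\mathrm{value}(D)$ otherwise. These expectations are finite under (M) by Hölder's inequality, and under (A) by Cauchy's estimates.

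No cell lies in row $N$, so $n_0=N$ gives the terms of (3). Each non-root part occupies its own train row, so

$$\mathbb E\Big[V_N-\frac1N\sum_{n_0<N}V_{n_0}\Big]=-\frac1N\sum_{p\in\mathrm{parts}(D)}\big(\mathrm{value}(D_{rp})-\mathrm{value}(D)\big),$$

with the root's own part contributing zero. These are the terms claimed for the gap.

### A.3. Proof of Theorem 1: the remainder

It remains to compare $\mathbb E\,F(1)$ with $\sum_d\mathbb E\,F^{(d)}(0)/d!$ for each $n_0$.

**Part (a).** Let $\mathcal P$ be the ring of polynomials in the entries of $\eta$ and of the tensors $\nabla^kl_n(\theta_t)$, with constant coefficients. By (1) and induction on $t$, the first derivatives of $\theta_t$ in $\eta$ have entries in $\mathcal P$. So $\mathcal P$ is closed under differentiation in $\eta$, and it contains every $\eta$-derivative of $l_{n_0}(\theta_T)$.

By (M) and Hölder's inequality, each element of $\mathcal P$ has bounded absolute mean for small $\eta$. Thus $\mathbb E|F^{(d+1)}(\lambda)|=O(\|\eta\|^{d+1})$ uniformly for $0\le\lambda\le1$. Taylor's theorem now gives

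$$\mathbb E\Big|F(1)-\sum_{k\le d}\frac{F^{(k)}(0)}{k!}\Big|\le\frac1{d!}\int_0^1\mathbb E|F^{(d+1)}(\lambda)|\,d\lambda=O(\|\eta\|^{d+1}).$$

**Part (b).** Suppose $T\|\eta\|<\rho/(2K)$. For complex $|\lambda|<2$, each update from inside the ball of (A) moves the weight by less than $\rho/T$. All iterates therefore stay in that ball, so $F$ is holomorphic and bounded by $K$ on $|\lambda|<2$. Hence $F(1)=\sum_dF^{(d)}(0)/d!$, and the $d$th term has modulus at most $K2^{-d}$ by Cauchy's estimate. We may take expectations term by term. This proves the equality when the diagrams are summed by number of edges.

Finally, we check that the order of summation is immaterial. With $a=\sqrt m/\rho$, Cauchy's estimates bound each $k$th partial derivative of $l_n$ at $\theta_0$ by $Ka^kk!$. A tree's degrees sum to $2d$, so

$$|V_{n_0}(D,f)|\le K\,(Km^2a^2\|\eta\|)^d\prod_j\deg(j)!.$$

For a fixed list of $d\ge1$ cells, we have $\sum_\pi\prod_j\deg(j)!\le(3d)^d$. To see this, start the root at degree $0$ and the other nodes at degree $1$, then choose the parents in turn. Choosing $j$ multiplies the product of factorials by one plus the current degree of $j$. These multipliers sum over $j$ to at most $(d+1)+(2d-1)=3d$.

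There are $(BT)^d$ lists, and $d^d/d!\le e^d$. The absolute values of the terms in (6) therefore sum to at most

$$K\,(3eKm^2a^2\,T\|\eta\|)^d.$$

This is summable when $T\|\eta\|<(3eKm^2a^2)^{-1}$. For the gap, the bound at most doubles. Taking $c$ to be the smaller of our two thresholds completes the proof. ∎

## B. Assumptions and Remaining Proofs

### B.1. Which landscapes satisfy the assumptions?

Suppose the loss is jointly real analytic in the weight and in a data vector $x$, and that $x$ ranges over a compact set $X$. Near each $(x,\theta_0)$, the loss has a bounded holomorphic extension with bounded gradient. Finitely many such neighborhoods cover $X\times\{\theta_0\}$, so (A) holds. This includes tanh networks with cross-entropy loss on bounded data.

Condition (M) holds in each of the following cases.

- On some real ball about $\theta_0$, the gradients are bounded by a constant and each $\sup\|\nabla^kl_n\|$ has all moments. For small $\eta$ the iterates stay in that ball, which gives (M). By Cauchy's estimates, this case includes (A).
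- For every $k$, we have $\|\nabla^kl_n(\theta)\|\le X_{n,k}(1+\|\theta\|)^{q_k}$ for all $\theta$, where $q_k$ is a fixed nonnegative integer and $X_{n,k}$ has all moments. For $\|\eta\|\le1$, induction on $t$ bounds $\|\theta_t\|$ by a polynomial in the $X_{n,1}$, and Hölder's inequality gives (M). This case allows unbounded noise and includes the "linear screw" of [ST].

### B.2. Proof of Proposition 1

Take $m=N=T=B=1$ and $\theta_0=0$. Let $l_n(\theta)=x_n\theta+g(\theta)$, with $x_n$ standard normal and $g$ even and real analytic. The stated pointwise conditions hold. Since $l=g$ and $\theta_1=-\eta x_0$, the expected test loss is $\mathbb E\,g(\eta x_0)$.

For (i), take $g(\theta)=\exp(\theta^4)$. The expectation is infinite for every $\eta>0$.

For (ii), take $g(\theta)=1/(1+\theta^2)$. Then (M) holds by the second case of B.1. There is only one cell, so the only embedded diagram with $d$ edges is a star, which has $d!$ automorphisms. The series (3) is

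$$\sum_d\frac{(-\eta)^d}{d!}\,g^{(d)}(0)\,\mathbb E\,x_0^d=\sum_k(-1)^k(2k-1)!!\;\eta^{2k},$$

which diverges for every $\eta>0$. ∎

### B.3. Proof of Corollary 1

Insert $\kappa_{t_jt_i}$ into the summands of (4). In the proof of Lemma 1, the translation of $z_j$ gains the factor $\kappa_{t_jt_d}$. Each $\Delta_{ij}$ in the product formula therefore becomes $\kappa_{t_jt_i}\Delta_{ij}$. These weights are deterministic, and their product over a tree's edges does not depend on the numbering, so the counting and averaging in A.2 are unchanged. The estimates of A.3 hold with $\|\eta\|$ replaced by $\|\eta\|\max|\kappa_{tu}|$. ∎
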